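# The exact almost sure uniform error in frontier estimation with high order moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Girard, Guillou and Stupfler bounded the order of the almost sure uniform error of a high order moments frontier estimator when the conditional distribution is in the Hall class. We determine the smallest possible error in this model, constant included, for every dimension, every Hölder smoothness of the frontier and every value of the tail exponent. It is attained by an estimator that combines moments of many orders and requires no choice of bandwidth or power. Where the tail exponent exceeds 2, the constant is obtained under a regularity condition on that exponent. We also show that the original estimator is strongly uniformly consistent with no condition linking its power and its bandwidth.

## 1. Introduction

Suppose that $(X_1,Y_1),(X_2,Y_2),\dots$ are drawn independently from the law $P$ of a pair $(X,Y)\in\mathbb R^d\times[0,\infty)$ and that, given $X=x$, the variable $Y$ has a finite right endpoint $g(x)$. To estimate the frontier $g$, Girard *et al.* (2013) form the kernel moments $\widehat\mu_p(x)=(nh_n^d)^{-1}\sum_{i\le n}Y_i^pK((x-X_i)/h_n)$ and set

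$$
\frac1{\widehat g_n(x)}=\frac1{p_n'-p_n}\left[(p_n'+1)\frac{\widehat\mu_{p_n'}(x)}{\widehat\mu_{p_n'+1}(x)}-(p_n+1)\frac{\widehat\mu_{p_n}(x)}{\widehat\mu_{p_n+1}(x)}\right],\tag{1}
$$

where $p_n\to\infty$ and $p_n'/p_n$ is a constant larger than 1. Theorem 1 of Girard *et al.* (2014) gives conditions for strong uniform consistency on a compact set $\Omega$. Their Theorem 2 concerns the Hall class, in which $Y$ falls within relative distance $t$ of $g(x)$ with probability $C(x)t^{\alpha(x)}(1+O(t^\beta))$. Under restrictions on $(p_n,h_n)$, it states that almost surely

$$
\sup_\Omega|\widehat g_n-g|=O(1/w_n),\qquad w_n^2=np_n^{2-\overline\alpha}h_n^d/\log n,\qquad\overline\alpha=\max_\Omega\alpha.\tag{2}
$$

We replace (2) by an asymptotically exact result. We exhibit a function $r_n(x)$ and an estimator $\widetilde g_n$ such that $\limsup_n\sup_\Omega|\widetilde g_n-g|/r_n\le1$ almost surely, and we prove that no estimator can lower the constant 1.

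Earlier work on frontiers with a general tail exponent is concerned with orders of magnitude. Optimal pointwise or integrated rates are studied by Härdle *et al.* (1995), Hall and Van Keilegom (2009) and, adaptively, Jirak *et al.* (2014). Hall *et al.* (1997) treat a large, varying exponent in the planar case. In the uniform norm, Drees *et al.* (2019) and Selk *et al.* (2022) obtain the rate $(\log n/n)^{\eta/(\alpha\eta+d)}$ in probability, for constant $\alpha$ and a frontier of smoothness $\eta$. The closest exact result we know of is that of Korostelev *et al.* (1995). It concerns the Hausdorff risk for a uniform sample under a monotone curve, a case where $\alpha=d=1$.

In regular models, exact uniform constants go back to Korostelev (1993). See Donoho (1994) for the link with optimal recovery, Korostelev and Nussbaum (1999) for densities, and Gaïffas (2007) for a normalisation depending on $x$. From this literature we borrow the lower bound with many independent bumps, and from Dümbgen and Spokoiny (2001) the calibration of local tests by their scale. For a single location parameter, the logarithmic gain at $\alpha=2$ is due to Woodroofe (1972), and the Rényi divergences of power-type shift families were computed and used by Hayashi (2002a, 2002b). The additional difficulty here is that $C$, $\alpha$ and the remainder are unknown functions. For $\alpha\ge2$ the remainder enters the constant.

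Section 2 defines the estimator and states the results, which are proved in Section 3. The Appendix collects the lemmas.

## 2. Main results

Let $E$ be the closure of a bounded open set and $\Omega$ a compact subset of its interior. All hypotheses bear on covariate values in $E$ only, so $E$ may be a small neighbourhood of $\Omega$. We write $f$ for the density of $X$. The first result concerns the estimator (1) and uses two conditions.

**(K)** $K$ is a continuous probability density vanishing outside the unit ball.

**(NP)** $f$ and $g$ are positive and continuous on $E$, and $\inf_{x\in E}\mathbb P(Y>yg(x)\mid X=x)>0$ for each $y\in(0,1)$.

**Theorem 1.** *Under (K) and (NP), if $p_n\to\infty$, $h_n\to0$ and $nh_n^d/\log n\to\infty$, then $\sup_\Omega|\widehat g_n-g|\to0$ almost surely.*

These conditions follow from those of Theorem 1 in Girard *et al.* (2014). Their oscillation hypothesis $(NP_3)$, the Hölder continuity of $g$ and both restrictions on the growth of $p_n$ are no longer needed.

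We turn to the Hall class (Hall, 1982). For $\eta>0$ put $\eta_0=\lceil\eta\rceil-1$ and

$$
[\gamma]_\eta=\max_{|\nu|=\eta_0}\ \sup_{x\ne x'}\frac{|\partial^\nu\gamma(x)-\partial^\nu\gamma(x')|}{\|x-x'\|^{\eta-\eta_0}},
$$

the supremum being over the interior of the domain of $\gamma$. Fix $\eta,\eta_\alpha,\beta,L,M>0$ and $A>1$, and let $t_0=A^{-A}/2$. Let $\mathcal P$ be the set of laws satisfying the following.

**(H₁)** For $x\in E$ and $0\le t\le t_0$,
$$\mathbb P(Y>(1-t)g(x)\mid X=x)=C(x)\,t^{\alpha(x)}[1+\vartheta(x,t)t^\beta],\qquad|\vartheta(x,t)|\le M.$$

**(H₂)** The functions $f,C,\alpha,g$ are continuous from $E$ to $[1/A,A]$, $[g]_\eta\le L$, and $|\alpha(x)-\alpha(x')|\le A\|x-x'\|^{\eta_\alpha}$.

A value $\eta_\alpha>1$ is allowed and means that $\alpha$ is locally constant. Every law covered by Theorem 2 of Girard *et al.* (2014) lies in such a class with $\eta\le1$, their bounds on the remainder being read on $E$.

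**The estimator.** Let $\ell=\lceil\log n\rceil$ and $m=\lfloor\log\ell\rfloor$. Cubes are closed and parallel to the axes. Let $\mathcal B$ be the class of sets $\{(x,y):x\in Q,\ y>\pi(x)\}$, where $Q$ is a cube and $\pi$ is a polynomial of degree at most $\eta_0$. Put $d_0=2d+1+\binom{\eta_0+d}{d}$.

A *window* consists of:

- numbers $1/b$ and $p\le p'$ in $\{2^i:0\le i\le\ell^2\}$;
- a cube $Q=z+[-2b,2b]^d\subset E$ with $z\in b\mathbb Z^d$;
- a polynomial $\pi(x)=b^\eta\pi_0((x-z)/b)$, where $\pi_0$ has integer coefficients and degree at most $\eta_0$.

The window *fits* a law $P'\in\mathcal P$ with frontier $g'$ if $0\le\pi-g'\le\ell b^\eta$ on $Q$. In that case let $W=\min(1,y/\pi(x))$, and let $\mathcal M$ be the linear span of the moment functions

$$
\mathbf 1_Q(x)\,x^\nu\,W^{kp},\qquad\mathbf 1_Q(x)\,x^\nu\int_p^{p'}W^\tau d\tau,\qquad|\nu|\le m,\quad1\le k\le m.
$$

Write $\widehat P_n$ for the empirical measure and $P'\phi$ for $\int\phi\,dP'$. Let $\mathcal P_n$ be the set of $P'\in\mathcal P$ that pass two checks.

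**(C₁)** For all $B\in\mathcal B$, $\ \big|\sqrt{n\widehat P_n(B)}-\sqrt{nP'(B)}\big|\le2\sqrt{(d_0+2)\log(2n+1)}$.

**(C₂)** For every window that fits $P'$ and every $\phi\in\mathcal M$ with $\|\phi\|_\infty\le m$ and $e^\ell P'\phi^2\le m\ell$,
$$\sum_{i=1}^n\phi(X_i,Y_i)-nP'(e^\phi-1)\le d\log(1/b)+\sqrt\ell.$$

We define
$$g_n^-(x)=\inf_{P'\in\mathcal P_n}g'(x),\qquad g_n^+(x)=\sup_{P'\in\mathcal P_n}g'(x),\qquad\widetilde g_n=(g_n^-+g_n^+)/2,$$
with $g_n^\pm=1$ if $\mathcal P_n$ is empty.

Membership in $\mathcal P_n$ reduces to countably many Borel conditions on the sample and on $(P',f',C',\alpha',g')$, which ranges in a Polish space. Hence $g_n^\pm(x)$ are universally measurable. They are continuous on $\Omega$ because the frontiers are equicontinuous there. The estimator uses the constants defining $\mathcal P$, but none of the functions $f,C,\alpha,\vartheta$. We make no claim about the cost of computing it.

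**The constant.** For $a>0$ let
$$q(a)=a\quad(a\le2),\qquad q(a)=2+\frac{a-2}{1+\beta}\quad(a>2).$$
For $a\le2$ and $s\in[0,1]$ let
$$j_a(s)=s\,\frac{\Gamma(3-a)\,\Gamma(a-s(a-1))}{\Gamma(1-s(a-1))}.$$
This is jointly continuous in $(a,s)$, and $j_2(s)=s(1-s)$.

Let $\mathcal X$ be the set of locally absolutely continuous functions $\chi$ on $(0,\infty)$ such that, for some real $\omega$, $|\chi(v)-1-\omega v|\le v^{1+\beta}$ for all $v>0$. For $a>2$ let
$$\mathcal E_a(\chi)=\int_0^\infty[(a-1)\chi(v)+v\chi'(v)]^2v^{a-3}dv,\qquad V(a)=\inf_{\mathcal X}\mathcal E_a.$$
For a function $\Delta$ on $\mathbb R^d$, with positive and negative parts $\Delta_\pm$, put

$$
\Phi_a(\Delta)=\begin{cases}\displaystyle2^a\sup_{0\le s\le1}\int[j_a(s)\Delta_+^a+j_a(1-s)\Delta_-^a],&a\le2,\\[3mm]\displaystyle\frac{a(a-2)}2\Big(\frac aM\Big)^{q(a)-2}V(a)\int|\Delta|^{q(a)},&a>2.\end{cases}
$$

Let $\mathcal D$ be the set of compactly supported $\Delta$ with $\Delta(0)=1$ and $[\Delta]_\eta\le1$, and let $\kappa(a)=\inf_{\mathcal D}\Phi_a$. By Lemma 4, $\kappa$ is positive and continuous. For $\eta\le1$ the infimum is attained at $\Delta(u)=(1-\|u\|^\eta)_+$. Finally, with $q=q(\alpha(x))$, set

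$$
r_n(x)=\left[\frac{d\,L^{d/\eta}\,g(x)^q}{(q\eta+d)\,\kappa(\alpha(x))\,f(x)C(x)\,S_n(x)}\ \frac{\log n}n\right]^{\eta/(q\eta+d)},\tag{3}
$$

where
$$S_n(x)=\int_0^{y_n}e^{-|\alpha(x)-2|s}ds,\qquad y_n=\frac\beta{1+\beta}\,\frac{\eta\log n}{q\eta+d}.$$

The exact upper bound requires one more condition.

**(H₃)** Either $\alpha\le2$ on $\Omega$, or $\eta_\alpha>\eta\beta/(1+\beta)$.

It holds when $\eta_\alpha\ge\eta$, the case in which Girard *et al.* (2014) optimise their rate. We call a subset of $\mathcal P$ *regular* if the products $fC$ of its members are equicontinuous.

**Theorem 2.** *(i) As $n\to\infty$, $\inf_{P\in\mathcal P}\mathbb P(g_k^-\le g\le g_k^+\text{ on }\Omega\text{ for all }k\ge n)\to1$. For every $P\in\mathcal P$, $\sup_\Omega|\widetilde g_n-g|/r_n=O(1)$ almost surely.*

*(ii) If $P\in\mathcal P$ satisfies (H₃), then almost surely*
$$\limsup_{n\to\infty}\ \sup_\Omega\frac{|\widetilde g_n-g|}{r_n}\le\limsup_{n\to\infty}\ \sup_\Omega\frac{g_n^+-g_n^-}{2r_n}\le1.$$
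*Moreover, for $\varepsilon>0$, $\mathbb P(\sup_{k\ge n}\sup_\Omega|\widetilde g_k-g|/r_k>1+\varepsilon)\to0$ uniformly over any regular set of laws satisfying (H₃).*

The next result shows that the constant cannot be lowered near any point.

**Theorem 3.** *Let $\Omega$ be convex with nonempty interior, $x_*\in\Omega$ and $\Omega_n=\{x\in\Omega:\|x-x_*\|\le e^{-\sqrt{\log n}}\}$. Prescribe a density $f$ and a function $\alpha$ as in (H₂), and values $C(x_*),g(x_*)\in(1/A,A)$. Let $\mathcal P_*$ be the set of laws in $\mathcal P$ with these characteristics.*

*(i) For each $\theta\in(0,1)$ there is a regular set $\mathcal P^\circ\subset\mathcal P_*$ such that, the infimum being over all estimators,*
$$\inf_{\overline g_n}\ \sup_{P\in\mathcal P^\circ}\mathbb P\Big(\sup_{\Omega_n}|\overline g_n-g|\ge\theta r_n(x_*)\Big)\to1.$$

*(ii) For every sequence of estimators $(\overline g_n)$ there is a fixed $P\in\mathcal P_*$ under which, almost surely, $\limsup_n\sup_{\Omega_n}|\overline g_n-g|/r_n(x_*)\ge1$.*

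On $\Omega_n$ one has $r_n(x)\sim r_n(x_*)$, uniformly over regular subsets of $\mathcal P_*$. Thus, under (H₃), $r_n$ is the exact minimax error and also the exact almost sure error. If (H₃) fails, $r_n$ is still the right order, but we do not identify the constant. For the unweighted norm we obtain the following.

**Corollary 1.** *Let $P\in\mathcal P$ satisfy (H₃) and put $q=q(\overline\alpha)$. Define*
$$\psi_n=\Big(\frac{\log n}n\Big)^{\eta/(q\eta+d)},\qquad c_*=\frac{d\,|\overline\alpha-2|}{(q\eta+d)\kappa(\overline\alpha)}\qquad\text{if }\overline\alpha\ne2,$$
$$\psi_n=n^{-\eta/(2\eta+d)},\qquad c_*=\frac{d(1+\beta)}{\eta\beta\,\kappa(2)}\qquad\text{if }\overline\alpha=2.$$
*Then almost surely*
$$\limsup_{n\to\infty}\psi_n^{-1}\sup_\Omega|\widetilde g_n-g|\le\left[c_*L^{d/\eta}\max_{x\in\Omega,\ \alpha(x)=\overline\alpha}\frac{g(x)^q}{f(x)C(x)}\right]^{\eta/(q\eta+d)}.$$
*Without (H₃), the left-hand side is still finite.*

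To compare this with (2), note that the restrictions behind (2) imply $h_n^\eta=O(1/w_n)$, $p_n^{-1-\beta}=O(1/w_n)$ and $p_n=o(w_n)$. Inserting these in the definition of $w_n$ gives $\psi_n=O(1/w_n)$ for every admissible $(p_n,h_n)$, and $\psi_n=o(1/w_n)$ when $\overline\alpha\le2$. For $\overline\alpha>2$ we have $q<\overline\alpha$, so $\psi_n$ is polynomially smaller than the rate of Drees *et al.* (2019) and Selk *et al.* (2022), who assume no second order condition.

At $\overline\alpha=2$ the uniform rate has no logarithm. For instance, if $\alpha\equiv2$ and $d=\eta=1$, then
$$r_n(x)=\left[\frac{3(1+\beta)\,L\,g(x)^2}{2\beta f(x)C(x)\,n}\right]^{1/3}.$$

## 3. Proofs of the main results

The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, on the point considered or on the laws in $\mathcal P$. In $n^{-c}$, the constant $c>0$ may change from line to line. Throughout, $n$ is large.

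We often use the following facts. If $[\gamma]_\eta\lesssim1$, then on a cube of side $h$ the function $\gamma$ is within $O(h^\eta)$ of its Taylor polynomial of degree $\eta_0$. All norms on such polynomials are equivalent. Hence a sequence with bounded seminorms that is bounded on one cube is relatively compact for locally uniform convergence, together with its derivatives up to order $\eta_0$.

At a given point $x$, put $a=\alpha(x)$, $q=q(a)$, $r=r_n(x)$, $S=S_n(x)$ and
$$h=\Big(\frac rL\Big)^{1/\eta},\quad\delta=\frac r{g(x)},\quad N=nf(x)C(x)h^d,\quad\lambda=\frac{d\log n}{q\eta+d},\quad\rho_n(x)=\Big(\frac{\log n}n\Big)^{\eta/(q\eta+d)}.$$
Then $1\lesssim S\lesssim\log n$ and $r\asymp\rho_n(x)S^{-\eta/(q\eta+d)}$. By (3), uniformly in $x$,

$$
d\log(1/h)\sim\lambda=\kappa(a)N\delta^qS\sim\kappa(a)N\delta^2\int_{\delta^{-1/(1+\beta)}}^{1/\delta}\tau^{1-a}d\tau.\tag{4}
$$

Indeed, the integral equals $\delta^{q-2}\int_0^{y}e^{-|a-2|s}ds$ with $y=\frac\beta{1+\beta}\log(1/\delta)\sim y_n$.

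For nonnegative functions $\nu_1,\nu_0$ and $s\in[0,1]$ we write
$$D_s(\nu_1,\nu_0)=\int[s\nu_1+(1-s)\nu_0-\nu_1^s\nu_0^{1-s}],$$
the last product being 0 wherever $\nu_1\nu_0=0$. Also, $t_+^{a-1}$ stands for $t^{a-1}\mathbf 1_{\{t>0\}}$.

**Proof of Theorem 1.** Fix $y\in(0,1)$ and a cube $Q_0$ on which $K$ is bounded away from 0. By (NP) and uniform continuity of $g$, the set $(x-h_nQ_0)\times(y^2g(x),\infty)$ has probability at least a constant times $h_n^d$, uniformly in $x\in\Omega$. By Lemma 1 and the Borel–Cantelli lemma, almost surely for large $n$ the same is true of its empirical measure, and $\widehat\mu_0$ is uniformly bounded on $\Omega$.

Hence $\widehat\mu_p(x)/\widehat\mu_0(x)\ge c_y(y^2g(x))^p$ for all $p>0$ and $x\in\Omega$, with $c_y>0$. Since $p\mapsto\log\widehat\mu_p(x)$ is convex,
$$c_y^{1/p}y^2g(x)\le\Big(\frac{\widehat\mu_p(x)}{\widehat\mu_0(x)}\Big)^{1/p}\le\frac{\widehat\mu_{p+1}(x)}{\widehat\mu_p(x)}\le\sup_{\|x'-x\|\le h_n}g(x').$$
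Let $y\uparrow1$ along a sequence. Both ratios in (1) then converge uniformly to $1/g$. Their coefficients are bounded and differ by exactly 1, which gives the result. ∎

Theorem 2 rests on three propositions. Only the first is probabilistic.

**Proposition 1.** *As $n\to\infty$, $\sup_{P\in\mathcal P}\mathbb P(P\notin\mathcal P_k\text{ for some }k\ge n)\to0$.*

**Proof of Proposition 1.** By Lemma 1, (C₁) fails at size $n$ with probability at most $2n^{-2}$.

For (C₂), fix $\ell$ and a window that fits $P$, and put $u=d\log(1/b)+\sqrt\ell=O(\ell^2)$. The functions $\phi$ allowed in (C₂) form the unit ball of a norm on $\mathcal M$, and $\dim\mathcal M\le(m+1)^{d+1}$. This ball therefore has an $\ell^{-3}$-net $\mathcal N$ with $\log|\mathcal N|\lesssim(\log\ell)^{d+2}$. Write
$$Z_n(\phi)=\sum_{i\le n}\phi(X_i,Y_i)-nP(e^\phi-1)=n(\widehat P_n-P)\phi-nP(e^\phi-1-\phi).$$
Since $Pe^\phi\le\exp P(e^\phi-1)$, the sequence $\exp Z_n(\phi)$ is a supermartingale. By the maximal inequality, outside an event of probability $|\mathcal N|e^{1-u}$ we have $Z_n(\phi)\le u-1$ for all $n$ and all $\phi\in\mathcal N$.

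Let $n\le e^\ell$. For $|s|,|t|\le m$ we have $|(e^s-s)-(e^t-t)|\le e^m(|s|+|t|)|s-t|$. So $nP(e^\phi-1-\phi)$ is bounded and Lipschitz on the unit ball, both with constant $2m\ell^2$. The norm of the linear form $n(\widehat P_n-P)$ is at most $(1-\ell^{-3})^{-1}$ times its maximum on $\mathcal N$, hence $O(m\ell^2)$. It follows that $Z_n\le u-1+O(m/\ell)\le u$ on the whole ball.

For a given $b$ there are $O(b^{-d})$ cubes. For each cube, $\ell^{O(1)}$ triples $(p,p',\pi)$ fit $P$, because two admissible polynomials $\pi_0$ differ by at most $\ell$ on $[-2,2]^d$. Thus (C₂) fails for some $n\in(e^{\ell-1},e^\ell]$ with probability at most $\exp(-\sqrt\ell+O((\log\ell)^{d+2}))$. This is summable in $\ell$. ∎

The first check already localises the unknown functions.

**Proposition 2.** *Let $P,P'\in\mathcal P_n$, and let $x_0$ range in a fixed compact subset of the interior of $E$. Put $\rho=\rho_n(x_0)$, computed under $P$, and $\overline h=\rho^{1/\eta}$.*

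*(i) $|\alpha'(x_0)-\alpha(x_0)|\le n^{-c}$, and $\int_Qf'C'=(1+O(n^{-c}))\int_QfC$ for every cube $Q\subset x_0+[-\overline h\log n,\overline h\log n]^d$ of side at least $\overline h/\log n$.*

*(ii) $|g'(x_0)-g(x_0)|\lesssim\rho$.*

**Proof of Proposition 2.** Put $a=\alpha(x_0)$, $a'=\alpha'(x_0)$ and $q=q(a)$. Since $n\overline h^d\rho^q=\log n$, (C₁) gives

$$
\big|\sqrt{P(B)}-\sqrt{P'(B)}\big|\lesssim(\overline h^d\rho^q)^{1/2},\qquad B\in\mathcal B.\tag{5}
$$

Let $\varepsilon$ be the maximum of $|g'-g|$ on $x_0+[-\overline h,\overline h]^d$. Suppose that $\varepsilon/\rho$ exceeds a large constant. Polynomial approximation then gives a subcube $Q'$ of side $\asymp\overline h$ on which $g'-g$ has constant sign and $|g'-g|\ge\varepsilon/2$.

Take a polynomial lying above the lower of the two frontiers on $Q'$, and within $O(\rho)$ of it. The corresponding set $B$ is null for one law. For the other it has mass $\gtrsim\overline h^d\varepsilon^{a^+}$, where $a^+$ is the maximum of $\alpha$ and $\alpha'$ on $x_0+[-\overline h,\overline h]^d$. So (5) yields

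$$
\varepsilon\lesssim\rho^{q/a^+}.\tag{6}
$$

As $q\le a^+$, (6) also holds when $\varepsilon\lesssim\rho$. In particular $|g'-g|\le n^{-c}$ on any fixed compact subset of the interior of $E$.

(i) Let $\pi$ be the Taylor polynomial of $g$ at $x_0$ and $B=\{x\in Q,\ y>(1-t)\pi(x)\}$, with $t=n^{-\gamma}$ or $t=n^{-2\gamma}$. If the constant $\gamma>0$ is small enough, (H₁–H₂) give
$$P(B)=(1+O(n^{-c}))\,t^a\int_QfC,\qquad P'(B)=(1+O(n^{-c}))\,t^{a'}\int_Qf'C',$$
and (5) gives $P'(B)/P(B)=1+O(n^{-c})$. Comparing the two values of $t$ shows that $n^{\gamma(a'-a)}=1+O(n^{-c})$, and both claims follow.

(ii) We may assume that $Q'$ exists. By (i), $a^+=a+O(n^{-c})$, so $\varepsilon\lesssim\rho^{q/a}$. This settles the case $a\le2$.

For $a>2$ put $T=\rho^{1/(1+\beta)}$. Then $\varepsilon/T\le n^{-c}$, because $q/a=(1+2\beta/a)/(1+\beta)$. Let $B_t=\{x\in Q',\ y>(1-t)\pi(x)\}$ for $t\asymp T$. Since $T^\beta=\rho/T$,
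$$P'(B_t)-P(B_t)=\int_{Q'}(f'C't^{\alpha'}-fCt^\alpha)+(a+o(1))\,t^{a-1}\int_{Q'}f'C'\,\frac{g'-g}{g'}+O(\overline h^dT^{a-1}\rho).$$
By (5), the left-hand side is $O(\overline h^d(\rho^qT^a)^{1/2})=O(\overline h^dT^{a-1}\rho)$.

Apply $k$ times the operator $F(t)\mapsto F(t)-2^{-a}F(2t)$, which multiplies $t^z$ by $1-2^{z-a}$, and evaluate at $T$. The first integral becomes $O(\overline h^dT^an^{-ck})$, which is negligible for a large fixed $k$. The second term keeps the exact order $\overline h^dT^{a-1}\varepsilon$. Hence $\varepsilon\lesssim\rho$. ∎

The second check supplies the constant.

**Proposition 3.** *Along a sequence of sample sizes, let $x_n\in\Omega$ and $P,P_0,P_1\in\mathcal P_n$. The laws and the samples may depend on $n$. Suppose that the laws $P$ form a regular set and that $a_n=\alpha(x_n)\to a$. If $a\le2$ or $\eta_\alpha>\eta\beta/(1+\beta)$, then*
$$\limsup_n\frac{g_1(x_n)-g_0(x_n)}{2r_n(x_n)}\le1,$$
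*where $\alpha$ and $r_n$ refer to $P$, and $g_j$ is the frontier of $P_j$.*

**Proof of Proposition 3.** We use the notation of (4) at $x_n$, with $q_n=q(a_n)$, and reserve $q$ for $q(a)$. Functions of $x$ are viewed as functions of $u=(x-x_n)/h$. Put $\Delta_n=(g_1-g_0)/(2r)$, so that $[\Delta_n]_\eta\le1$.

Suppose that $\Delta_n(0)\ge1+\varepsilon$ along a subsequence, with $\varepsilon>0$. We pass to further subsequences freely. We shall show that $\Delta_n$ has a locally uniform limit $\Delta$ and that

$$
\Phi_a(\Delta\mathbf 1_{[-R,R]^d})\le\kappa(a)\quad\text{for every integer }R\ge1.\tag{7}
$$

Then $\Phi_a(\Delta)\le\kappa(a)$ while $\Delta(0)>1$, which contradicts Lemma 4.

*A common window.* Fix $R$; constants may now depend on it. Let $H_n=1+\max_{[-R,R]^d}|\Delta_n|$. By Proposition 2(ii), $H_n\lesssim S^{\eta/(q_n\eta+d)}$. If $a\ne2$, then $S\to1/|a-2|$, so $H_n$ is bounded and the limit $\Delta$ exists. If $a=2$, then $H_n\lesssim\sqrt S$.

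Take a dyadic $b\in[Rh,2Rh)$ and $z\in b\mathbb Z^d$ with $\|z-x_n\|_\infty\le b$. In the variable $u$, the cube $Q$ converges to a cube $Q_R\supset[-R,R]^d$. Round the coefficients of the Taylor polynomial of $g_0$ at $z$ and add a suitable integer multiple of $b^\eta$. This gives a polynomial $\pi$ of the required form with
$$0\le\pi-g_j\lesssim rH_n=o(\ell b^\eta)\quad\text{on }Q,\qquad j=0,1.$$
The window therefore fits both $P_0$ and $P_1$. The powers $p,p'$ are chosen below; they are dyadic and polynomial in $n$. We omit the factor $\mathbf 1_Q$ in test functions.

Put $\varepsilon_j=\log(\pi/g_j)$ and $\Lambda_j=f_jC_j/(fC)(x_n)$. We may assume that $\varepsilon_j/(\delta H_n)$ converges uniformly to a continuous function, and we have $\varepsilon_0-\varepsilon_1=(2+o(1))\delta\Delta_n$. By Proposition 2(i), $|\alpha_j-a_n|\le n^{-c}$ on $Q$. By the same result and regularity, the averages of $\Lambda_j$ over fixed cubes tend to 1. As $\Lambda_j$ is bounded, $\Lambda_j\to1$ in the weak-* sense.

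Define $\vartheta_j$ for $t_0<t\le1$ by the formula in (H₁); it remains bounded. Integration by parts gives, for $\tau\ge1$,

$$
\mathbb E_j(W^\tau\mid X=x)=C_je^{-\tau\varepsilon_j}\Big[\mu(\tau,\alpha_j)+\int_0^1\tau(1-t)^{\tau-1}t^{\alpha_j+\beta}\vartheta_j(x,t)\,dt\Big],\tag{8}
$$

where $\mu(\tau,\alpha)=\Gamma(\alpha+1)\Gamma(\tau+1)/\Gamma(\tau+\alpha+1)$. The integral in (8) is $O(\tau^{-\alpha_j-\beta})$. By Stirling's formula, $\tau^\alpha\mu(\tau,\alpha)\to\Gamma(\alpha+1)$ locally uniformly in the half-plane $\operatorname{Re}\alpha>0$. Hence, as $p\to\infty$,
$$\gamma_k(\alpha):=p^\alpha\mu(kp,\alpha)\to\Gamma_k(\alpha):=\Gamma(\alpha+1)k^{-\alpha}=\int_0^\infty ke^{-kv}v^\alpha dv,$$
together with all derivatives in $\alpha$.

*Two inequalities.* Let $\phi\in\mathcal M$ satisfy $\|\phi\|_\infty=O(1)$ and $nP_j\phi^2=O(\lambda)$ for $j=0,1$, and let $s\in(0,1)$. Apply (C₂) to $(P_0,s\phi)$ and to $(P_1,-(1-s)\phi)$, and add the results with weights $1-s$ and $s$. The data cancel, leaving

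$$
(1-s)\,nP_0(1-e^{s\phi})+s\,nP_1(1-e^{-(1-s)\phi})\le(1+o(1))\lambda.\tag{9}
$$

Next let $\phi\in\mathcal M$ satisfy $nP_j\phi^2\le\Sigma$ for $j=0,1$ and $\lambda\|\phi\|_\infty^2=o(\Sigma)$. Apply (9) with $s=1/2$ to $\pm(8\lambda/\Sigma)^{1/2}\phi$ and expand the exponentials. This gives

$$
n|P_1\phi-P_0\phi|\le(1+o(1))\sqrt{8\lambda\Sigma}.\tag{10}
$$

*Case $a<2$.* Choose $p=p'$ with $p\delta\to c_1\in(0,\infty)$, and put $v=-p\log W$. Then $p\varepsilon_j$ converges uniformly to a function $v_j$, with $v_0-v_1=2c_1\Delta$. Let $\nu_j(u,v)=a(v-v_j(u))_+^{a-1}$. By (8), if $\phi=e^{-v}\psi(u,e^{-v})$ with $\psi$ a polynomial,
$$\frac{nP_j\phi}{Np^{-a_n}}\to\int_{Q_R}\int_0^\infty\phi\,\nu_j\,dv\,du.$$
By the Weierstrass theorem, this also holds for continuous $\psi$. By (4), $\lambda/(Np^{-a_n})\to c_1^a\kappa(a)/(2-a)$. Thus (9) gives, for polynomial $\psi$,
$$\int_{Q_R}\int_0^\infty\big[(1-s)\nu_0(1-e^{s\phi})+s\nu_1(1-e^{-(1-s)\phi})\big]dv\,du\le\frac{c_1^a\kappa(a)}{2-a}.$$
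By bounded almost everywhere approximation, this extends to bounded measurable $\psi$.

Take for $\phi$ the function $\log(\nu_1/\nu_0)$, truncated at $\pm k$ and set to 0 for $v>k$ or $\nu_0=\nu_1=0$. The integrand is concave in $\phi$, vanishes at 0 and is maximal at $\log(\nu_1/\nu_0)$, so it is nonnegative for this choice. Fatou's lemma, as $k\to\infty$, yields
$$\int_{Q_R}D_s(\nu_1(u,\cdot),\nu_0(u,\cdot))\,du\le\frac{c_1^a\kappa(a)}{2-a}.$$
By Lemma 2 and scaling, the integrand equals $(2c_1)^a[j_a(s)\Delta_+^a+j_a(1-s)\Delta_-^a]/(2-a)$. This proves (7).

*Case $a=2$.* Here $S\to\infty$. Choose $p\asymp\delta^{-1/(1+\beta)}$ and $p'\asymp1/(S\delta)$, and let $I=\int_p^{p'}\tau^{1-a_n}d\tau$. On the range of integration in (4) we have $\tau^{2-a_n}\le\delta^{q_n-2}$, so the integral in (4) differs from $I$ by $O(\delta^{q_n-2}\log S)$. Therefore

$$
\lambda\sim\kappa(2)N\delta^2I,\qquad p^{2-a_n}=o(I).\tag{11}
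$$

The function $F(\alpha)=p^{\alpha-1}\int_p^{p'}\mu(\tau,\alpha)d\tau$ is holomorphic and uniformly bounded on $|\alpha-2|\le1/2$. For fixed $k_0$, the Wronskian of $\Gamma_1,\dots,\Gamma_{k_0}$ at 2 is a nonzero multiple of a Vandermonde determinant. Hence there are bounded real coefficients $c_k$ such that $F-\sum_{k\le k_0}c_k\gamma_k$ has a zero of order at least $k_0$ at $a_n$. Put
$$\Psi=\int_p^{p'}W^\tau d\tau-p\sum_{k\le k_0}c_kW^{kp}.$$
By (8), $\mathbb E_j(\Psi\mid X=x)/C_j$ is the sum of three contributions.

- The terms $\mu(\tau,\alpha_j)$ alone give $O(p^{1-a_n}n^{-ck_0})$. This is $O(\delta p^{2-a_n})$ if $k_0$ is large enough.
- The terms containing $\vartheta_j$ give $O(p^{1-a_n-\beta})=O(\delta p^{2-a_n})$.
- Since $p'\varepsilon_j\lesssim H_n/S\to0$, the terms $(e^{-\tau\varepsilon_j}-1)\mu(\tau,\alpha_j)$ give $-(2+o(1))\varepsilon_jI+O(\varepsilon_jp^{2-a_n})$.

For a fixed nonzero polynomial $\varphi(u)$, we conclude from (11) that
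$$n(P_1-P_0)(\varphi\Psi)=4N\delta I\Big[\int_{Q_R}\varphi\Delta_n+o(H_n)\Big].$$

Next, $\int_p^{p'}\!\int_p^{p'}(\tau+\tau')^{-a_n}d\tau\,d\tau'\le2^{2-a_n}I/(a_n-1)$. The finite sum in $\Psi$ has conditional second moment $O(p^{2-a_n})=o(I)$. So (8) gives
$$nP_j(\varphi\Psi)^2\le(2+o(1))NI\int_{Q_R}\varphi^2.$$
Finally $\lambda\|\Psi\|_\infty^2\lesssim NI(\delta p')^2=o(NI)$. Thus (10) and (11) yield
$$\Big|\int_{Q_R}\varphi\Delta_n\Big|\le\Big(\kappa(2)\int_{Q_R}\varphi^2\Big)^{1/2}+o(H_n).$$
If $H_n\to\infty$, a limit of $\Delta_n/H_n$ would be a nonzero continuous function on $Q_R$ orthogonal to all polynomials, which is impossible. So $H_n$ is bounded, $\Delta$ exists, and $\int_{Q_R}\Delta^2\le\kappa(2)$. Since $\Phi_2(\Delta)=\int\Delta^2$, this proves (7).

*Case $a>2$.* Choose $p=p'$, independently of $R$, with $\delta p^{1+\beta}\to c_1\in(0,\infty)$. Put $v=-p\log W$ and $\sigma=p\delta\asymp h^{\eta\beta/(1+\beta)}$. For $\phi$ in the span of the functions $\varphi(u)e^{-kv}$, with $\varphi$ a polynomial and $k\ge1$ an integer, set
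$$\mathcal L_n\phi=\frac{n(P_1-P_0)\phi}{Np^{-a_n}\sigma},\qquad\|\phi\|^2=\int_{Q_R}\int_0^\infty\phi^2av^{a-1}dv\,du.$$
By (8), $nP_j\phi^2\sim Np^{-a_n}\|\phi\|^2$. By (4), $\lambda/(Np^{-a_n}\sigma^2)\to c_1^{q-2}\kappa(a)/(a-2)$. So (10) gives

$$
\limsup_n|\mathcal L_n\phi|^2\le U\|\phi\|^2,\qquad U=8c_1^{q-2}\kappa(a)/(a-2).\tag{12}
$$

Let $\alpha_j^*=\alpha_j(x_n)$. The assumption on $\eta_\alpha$ gives $|\alpha_j-\alpha_j^*|\log n=o(\sigma)$ on $Q$. We may therefore replace $\alpha_j$ by $\alpha_j^*$ in (8). Put
$$\widetilde\Lambda_j=p^{a_n-\alpha_j^*}\Lambda_j,\qquad\xi_n(\varphi)=\frac1\sigma\int_Q\varphi(\widetilde\Lambda_1-\widetilde\Lambda_0)\,du,\qquad\zeta_n=\frac{\alpha_1^*-\alpha_0^*}\sigma.$$
Let $\vartheta(u,v)$ be a weak-* limit of $[\widetilde\Lambda_1\vartheta_1(x,v/p)-\widetilde\Lambda_0\vartheta_0(x,v/p)]\mathbf 1_{\{v\le pt_0\}}$. Since $\widetilde\Lambda_j\to1$ in the weak-* sense, $|\vartheta|\le2M$. Using $p\varepsilon_j=O(\sigma)$ and $p^{-\beta}/\sigma\to1/c_1$ in (8), we obtain

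$$
\begin{aligned}\mathcal L_n(\varphi e^{-kv})={}&\gamma_k(\alpha_0^*)\,\xi_n(\varphi)+\zeta_n\Big[\Gamma_k'(a)\int_{Q_R}\varphi+o(1)\Big]\\&+\int_{Q_R}\varphi\int_0^\infty ke^{-kv}\big[2a\Delta v^{a-1}+c_1^{-1}\vartheta v^{a+\beta}\big]dv\,du+o(1).\end{aligned}\tag{13}
$$

The vectors $(\Gamma_k(a),\Gamma_k'(a))$, $k=1,2$, are linearly independent. Hence (12) and (13) with $\varphi=1$ show that $\zeta_n$ is bounded, and then each $\xi_n(\varphi)$ is bounded. We may assume that $\zeta_n\to\zeta$, where $\zeta$ does not depend on $R$, and that $\xi_n$ and $\mathcal L_n$ converge pointwise.

By (12) and the Riesz theorem, $\lim\mathcal L_n$ is the scalar product with some $\psi$ satisfying $\|\psi\|^2\le U$. By (13) with $k=1$, $\lim\xi_n$ is then represented by some $\xi\in L^2(Q_R)$. Put
$$G(u,v)=\int_0^v\psi(u,t)at^{a-1}dt,\qquad U(u)=\int_0^\infty\psi^2(u,t)at^{a-1}dt.$$
Then $G^2(u,v)\le U(u)v^a$, $\int_{Q_R}U(u)du\le U$, and $\lim\mathcal L_n(\varphi e^{-kv})=\iint\varphi\,ke^{-kv}G$.

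A function of polynomial growth is determined by its Laplace transform at the positive integers. So (13) gives, almost everywhere,

$$
G(u,v)=\xi(u)v^a+\zeta v^a\log v+2a\Delta(u)v^{a-1}+c_1^{-1}\vartheta(u,v)v^{a+\beta}.\tag{14}
$$

By continuity in $v$, for almost every $u$ we may take (14) and the bound $|\vartheta|\le2M$ to hold for all $v>0$.

We claim that $\zeta=0$. For $F(v)=v^{-a}G(u,v)$, (14) gives
$$F(v)-3F(2v)+2F(4v)=\zeta\log2+O(v^\beta),$$
uniformly in $u$ and $R$. If $\zeta\ne0$, a small fixed $v$ shows that $U(u)$ is bounded below by a positive constant independent of $u$ and $R$. This contradicts $\int_{Q_R}U(u)du\le U$ for large $R$.

Where $\Delta(u)\ne0$, define $T$ by $T^{1+\beta}=ac_1|\Delta(u)|/M$ and $\chi$ by $G(u,v)=2a\Delta(u)v^{a-1}\chi(v/T)$. Then (14) says that $\chi\in\mathcal X$, and
$$U(u)=4a\Delta^2(u)T^{a-2}\mathcal E_a(\chi)\ge4aV(a)(ac_1/M)^{q-2}|\Delta(u)|^q.$$
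Integrating over $Q_R$ and using the value of $U$ proves (7). ∎

**Proof of Theorem 2.** If $P\in\mathcal P_n$, then $g_n^-\le g\le g_n^+$ and $|\widetilde g_n-g|\le(g_n^+-g_n^-)/2$. By Proposition 1, it remains to bound $\sup_\Omega(g_n^+-g_n^-)/(2r_n)$ over all samples for which $P\in\mathcal P_n$.

Suppose that this quantity exceeds $1+\varepsilon$ for infinitely many $n$, with $P$ in a regular set. We can then find $x_n,P_0,P_1$ with $(g_1-g_0)(x_n)>2(1+\varepsilon)r_n(x_n)$ and $\alpha(x_n)\to a$. Under (H₃) this contradicts Proposition 3, which proves (ii).

Without (H₃), the ratio $(g_1-g_0)(x_n)/r_n(x_n)$ still cannot tend to infinity. For $a\le2$ this follows from Proposition 3. For $a>2$ it follows from Proposition 2(ii), since then $r_n(x_n)\asymp\rho_n(x_n)$. This proves (i). ∎

**Proof of Corollary 1.** Let $x_n$ maximise $r_n$ on $\Omega$. Since $r_n(x)=\rho_n(x)n^{o(1)}$ uniformly and $q(\cdot)$ is strictly increasing, $\alpha(x_n)\to\overline\alpha$. In (4), replacing $\alpha(x_n)$ by $\overline\alpha$ can only decrease the integral. The new integral is equivalent to $\delta^{q-2}/|\overline\alpha-2|$ if $\overline\alpha\ne2$, and to $y_n$ if $\overline\alpha=2$. Solving the resulting inequality for $r$ bounds $\limsup_nr_n(x_n)/\psi_n$ by the stated constant. Theorem 2 completes the proof. ∎

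**Proof of Theorem 3.** We use the notation of (4) at $x_*$, and write $C_*,g_*$ for the prescribed values. Note that $(\alpha-a)\log n\to0$ uniformly on $\Omega_n$.

Choose $\Delta\in\mathcal D$, $M'\in(0,M)$ and a function $\chi\in\mathcal X$ that is smooth on $[0,\infty)$ and has bounded support, as follows. If $a\le2$, take $0\le\chi\le1$ with $\chi=1$ on $[0,1]$, and put $\Phi'=\Phi_a(\Delta)$. If $a>2$, let $\Phi'$ be $\Phi_a(\Delta)$ with $V(a)$ and $M$ replaced by $\mathcal E_a(\chi)$ and $M'$. By Lemma 3 and the definition of $\kappa$, we can arrange that $\theta^q\Phi'<\kappa(a)$.

*Conditional laws.* For small $\varsigma\ne0$, put $T=(a|\varsigma|/M')^{1/(1+\beta)}$ and $\sigma=\varsigma/T$. Given $X=x$, let $1-Y/g_*$ have the distribution function

$$
F_\varsigma(z)=C_*\big[z+\varsigma\chi((z+\varsigma)/T)\big]^{\alpha(x)},\qquad-\varsigma\le z\le2t_0.\tag{15}
$$

The remaining mass $1-C_*(2t_0)^{\alpha(x)}\ge0$ is spread uniformly on $[2t_0,1]$. For $\varsigma=0$ use $F_0(z)=C_*z^{\alpha(x)}$. Since $\sigma\to0$ as $\varsigma\to0$, the bracket in (15) increases from 0, and the frontier is $g_*(1+\varsigma)$.

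Relative distance $t$ from this frontier corresponds to $z+\varsigma=t':=(1+\varsigma)t$. The bracket then equals $t'(1+\omega\sigma+\varrho)$, where $\varrho=O(\sigma)$ and
$$|\varrho|\le|\sigma|(t'/T)^\beta=M't'^\beta/a.$$
Hence, for $x\in\Omega_n$ and small $\varsigma$, (H₁) holds with $C=C_*[(1+\varsigma)(1+\omega\sigma)]^{\alpha(x)}$. This value is continuous in $(\varsigma,x)$ and tends to $C_*$ as $\varsigma\to0$.

*Bumps.* By convexity, $\Omega_n$ contains a ball whose radius and distance to $x_*$ are both of order $e^{-\sqrt{\log n}}$. Place $J=e^{(1+o(1))\lambda}$ points $z_i$ well inside it, spaced by a large fixed multiple of $h$. For $\xi\in\{-1,1\}^J$, use (15) with
$$\varsigma(x)=\theta\delta\sum_i\xi_i\Delta((x-z_i)/h).$$
Each bump of the frontier has seminorm at most $\theta L$, and its derivatives of order $\eta_0$ are $O(h^{\eta-\eta_0})$. The spacing therefore ensures $[g]_\eta\le L$, so these laws lie in $\mathcal P_*$. Their union $\mathcal P^\circ$ over large $n$ is regular, because there are finitely many for each $n$ and $C\to C_*$ uniformly. An estimator with error less than $\theta r$ on $\Omega_n$ recovers every $\xi_i$, as the sign of $\overline g_n(z_i)-g_*$.

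*Testing.* Draw the signs independently and uniformly. A sample of Poisson size with mean $n+n^{2/3}$ has at least $n$ points with probability tending to 1, so it suffices to treat such a sample. The observations over different bumps are then independent Poisson processes.

Let $\nu_\pm$ be the two possible intensities over one bump. We integrate Lemma 5 over $x$. The integrands are $O(\delta^qS)$, so bounded convergence applies. With (4), this gives, uniformly in the bump,
$$\max_sD_s(\nu_+,\nu_-)=(1+o(1))\theta^q\Phi'N\delta^qS\le\theta'\lambda$$
for some $\theta'<1$. It also gives $\int_{\nu_+\nu_->0}(\nu_++\nu_-)\log^2(\nu_+/\nu_-)=O(\lambda)$.

By Lemma 6, the Bayes error for each sign is at least $e^{-(\theta'+o(1))\lambda}$. By independence, all signs are recovered with probability at most $\exp(-Je^{-(\theta'+o(1))\lambda})$, which tends to 0. This proves (i).

For (ii), take $\theta_k\uparrow1$ and superpose the constructions for $(\theta_k,n_k)$, with independent signs. Let $n_k$ increase so fast that the following hold:

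- the $k$th ball is at distance $\gtrsim e^{-\sqrt{\log n_k}}$ from all later ones;
- the derivatives of order $\eta_0$ of its bumps are $o(e^{-(\eta-\eta_0)\sqrt{\log n_k}})$;
- the $k$th perturbation changes $C$ by at most $2^{-k}$;
- the above bound on recovering the $k$th set of signs from $n_k$ observations is at most $2^{-k}$.

After discarding finitely many levels, the resulting laws belong to $\mathcal P_*$. In the Poisson model the other balls carry no information on the $k$th set of signs, so the last bound is unaffected by the superposition. By the Borel–Cantelli lemma, almost surely in the signs and the data, $\sup_{\Omega_{n_k}}|\overline g_{n_k}-g|\ge\theta_kr_{n_k}(x_*)$ for all large $k$. Fubini's theorem provides a fixed choice of signs for which this holds almost surely. ∎

## Appendix: Auxiliary results and proofs

We begin with the deviation bound behind (C₁).

**Lemma 1.** *For any law $P$ of the observations, (C₁) holds for $P'=P$ with probability at least $1-2n^{-2}$.*

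**Proof of Lemma 1.** We use the relative Vapnik–Chervonenkis inequalities (Boucheron *et al.*, 2005, Theorem 5.1). If a class has at most $\mathsf S$ traces on any $2n$ points, then each of $\sup_B(P-\widehat P_n)(B)/\sqrt{P(B)}$ and $\sup_B(\widehat P_n-P)(B)/\sqrt{\widehat P_n(B)}$ exceeds $2\sqrt{\log(4\mathsf S/\epsilon)/n}$ with probability at most $\epsilon$.

By Sauer's lemma, applied to boxes and to the sets $\{y>\pi(x)\}$, we have $\mathsf S\le(2n+1)^{d_0}$. Take $\epsilon=n^{-2}$ and use $|\sqrt s-\sqrt t|\le|s-t|/\sqrt{\max(s,t)}$. ∎

The next computation is of the kind carried out by Hayashi (2002a). We include a short proof.

**Lemma 2.** *For $0<a<2$ and $s\in[0,1]$, $\ D_s\big(a(t+1)_+^{a-1},\,at_+^{a-1}\big)=j_a(s)/(2-a)$.*

**Proof of Lemma 2.** The case $a=1$ is immediate, so let $a\ne1$. The interval $(-1,0)$ contributes $s$. With $y=1/(1+t)$, the rest is $aF(-a)$, where
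$$F(z)=\int_0^1y^{z-1}\big[s+(1-s)(1-y)^{a-1}-(1-y)^{(1-s)(a-1)}\big]dy.$$
The bracket is $O(y^2)$ at 0, so $F$ is holomorphic for $\operatorname{Re}z>-2$. For $\operatorname{Re}z>0$, in terms of the Beta function,
$$F(z)=s/z+(1-s)\mathrm B(z,a)-\mathrm B(z,a-s(a-1)).$$
Continue this identity to $z=-a$, where $\mathrm B(z,a)$ vanishes. The total is $\Gamma(1-a)\Gamma(a-s(a-1))/\Gamma(-s(a-1))$, which equals $j_a(s)/(2-a)$. ∎

Lemmas 3 and 4 concern the two variational problems in the definition of $\kappa$.

**Lemma 3.** *The infimum $V(a)$ is unchanged if $\chi$ is required to be smooth on $[0,\infty)$ with bounded support. The function $V$ is positive and continuous on $(2,\infty)$, and $(a-2)V(a)\to1$ as $a\downarrow2$.*

**Proof of Lemma 3.** For $\chi\in\mathcal X$, the function $G=v^{a-1}\chi$ vanishes at 0 and $\mathcal E_a(\chi)=\int G'^2v^{1-a}$. Hardy's inequality gives

$$
\int_0^\infty\chi^2v^{a-3}dv\le\frac4{a^2}\,\mathcal E_a(\chi).\tag{16}
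$$

Consequently $\int(\chi^2+v^2\chi'^2)v^{a-3}\lesssim\mathcal E_a(\chi)$.

Suppose that $\mathcal E_a(\chi)<\infty$. Using smooth cut-offs at scales $\epsilon$ and $1/\epsilon$, replace $\chi$ by $1+\omega v$ near 0 and by 0 near infinity. By the last bound, $\mathcal E_a$ changes by $o(1)$ as $\epsilon\to0$. The constraint is preserved, since it is convex and is satisfied by 0 for large $v$.

A symmetric mollification then converges uniformly and in $H^1$, and leaves the function unchanged near 0 and infinity. The constraint now holds up to a factor $1+o(1)$, which is removed by a dilation of $v$ with ratio tending to 1. This proves the first claim.

For such a smooth $\chi$, $\mathcal E_a(\chi)$ is continuous in $a$, and $(a-2)\mathcal E_a(\chi)\to1$ as $a\downarrow2$. So $V$ is upper semicontinuous and $\limsup_{a\downarrow2}(a-2)V(a)\le1$.

Conversely, let $a_k\to a\ge2$ with $a_k>2$, and let $\chi_k$ be near-minimisers, with slopes $\omega_k$. The constraint on $[1,2]$ and (16) give $\omega_k^2\lesssim1+V(a_k)$.

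If $a>2$, a subsequence converges weakly in $H^1_{\rm loc}(0,\infty)$ to some $\chi\in\mathcal X$, and $\liminf V(a_k)\ge\mathcal E_a(\chi)\ge V(a)$. Since $\mathcal E_a(\chi)>0$ by (16), taking $a_k=a$ also gives positivity.

If $a=2$, put $\epsilon_k=a_k-2$. Then $\omega_k=O(\epsilon_k^{-1/2})$, so $\chi_k=1+o(1)$ on $(0,\epsilon_k]$. By (16), $\epsilon_kV(a_k)\ge(1+o(1))\epsilon_k^{\epsilon_k}\to1$. ∎

**Lemma 4.** *The function $\kappa$ is positive and continuous on $(0,\infty)$. If $[\Delta]_\eta\le1$ on $\mathbb R^d$ and $\Delta(0)\ge1$, then $\Phi_a(\Delta)\ge\Delta(0)^{q(a)}\kappa(a)$.*

**Proof of Lemma 4.** Locally uniformly in $a$, we have $\Phi_a(\Delta)\gtrsim\int|\Delta|^{q(a)}$: take $s=1/2$ if $a\le2$, and use Lemma 3 if $a>2$. On each unit ball, $\Delta$ is within $O(1)$ of its Taylor polynomial. A bound on $\Phi_a(\Delta)$ therefore bounds $\Delta$ and its derivatives up to order $\eta_0$ on $\mathbb R^d$.

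Assume $\Phi_a(\Delta)<\infty$. Let $\zeta$ be smooth and compactly supported, with $0\le\zeta\le1$ and $\zeta(0)=1$. By Leibniz's rule, $[\Delta\,\zeta(\cdot/R)]_\eta\le1+o(1)$ as $R\to\infty$. Dividing by $\Delta(0)$ and dilating by a factor $1+o(1)$ gives an element of $\mathcal D$. The stated inequality follows.

For $\Delta\in\mathcal D$, the map $a\mapsto\Phi_a(\Delta)$ is continuous, including at $a=2$ by Lemma 3. So $\kappa$ is upper semicontinuous. If $a_k\to a$, near-minimisers have a locally uniform subsequential limit $\Delta$ with $\Delta(0)=1$ and $[\Delta]_\eta\le1$. Fatou's lemma gives $\liminf\kappa(a_k)\ge\Phi_a(\Delta)\ge\kappa(a)$. Since $\Phi_a(\Delta)>0$, taking $a_k=a$ gives positivity. ∎

The last two lemmas are used for the lower bound.

**Lemma 5.** *For $\varsigma>0$, let $\nu_\pm$ be the densities of the laws $F_{\pm\varsigma}$ in (15), with exponent $\alpha$. As $\varsigma\to0$ and $\alpha\to a$, uniformly in $s\in[0,1]$,*

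$$
\frac{D_s(\nu_+,\nu_-)}{C_*}=\begin{cases}[2^aj_a(s)/(2-a)+o(1)]\ \varsigma^\alpha,&a<2,\\[1mm]{}[4s(1-s)+o(1)]\ \varsigma^2\int_\varsigma^Tz^{\alpha-3}dz,&a=2,\\[1mm]{}[2s(1-s)a\mathcal E_a(\chi)+o(1)]\ \varsigma^2T^{\alpha-2},&a>2.\end{cases}
$$

*In each case, $\int_{\nu_+\nu_->0}(\nu_++\nu_-)\log^2(\nu_+/\nu_-)$ is at most of the order of the factor following the bracket.*

**Proof of Lemma 5.** The densities coincide beyond a fixed multiple of $T$. Below it, $\nu_\pm=(1+O(\sigma))C_*\alpha(z\pm\varsigma)_+^{\alpha-1}$. Fix a large $R$.

The range $z\le R\varsigma$ contributes $O(\varsigma^\alpha)$ to both integrals, with a constant depending on $R$. On the remaining range, with $v=z/T$, Taylor's formula gives
$$l:=\log\frac{\nu_+}{\nu_-}=\frac{2\varsigma}z\big[(\alpha-1)\chi(v)+v\chi'(v)+O(\varsigma/z)\big].$$
There the integrand of $D_s$ equals $\frac12s(1-s)C_*\alpha z^{\alpha-1}l^2\,(1+O(1/R)+o(1))$.

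If $a<2$, the second range contributes $O(\varsigma^\alpha R^{\alpha-2})$. On the first range, rescale by $2\varsigma$ and use dominated convergence. Letting $R\to\infty$ and applying Lemma 2 gives the result.

If $a>2$, the first range is negligible. The substitution $z=Tv$ in the second gives the result as $R\to\infty$.

If $a=2$, both $\varsigma^{\alpha-2}$ and $T^{\alpha-2}$ are $o(\int_\varsigma^Tz^{\alpha-3}dz)$. Only the range $R\varsigma\le z\le T$ matters, and there $\chi(v)=1$.

The same expression for $l$ gives the last claim. ∎

The final lemma is a Poisson version of the tilting argument of Shannon *et al.* (1967).

**Lemma 6.** *Let $\nu_\pm$ be integrable intensities, $D=\max_sD_s(\nu_+,\nu_-)$, and $l=\log(\nu_+/\nu_-)$ on $\{\nu_+\nu_->0\}$. Suppose that $U=\int_{\nu_+\nu_->0}(\nu_++\nu_-)l^2<\infty$. For any test between the two Poisson processes, the sum of the error probabilities is at least $\frac14e^{-D-2\sqrt U}$.*

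**Proof of Lemma 6.** Let $s\in[0,1]$ be a maximiser and $\nu=\nu_+^s\nu_-^{1-s}$. The derivative $D_s'=\int(\nu_+-\nu_--\nu l)$ satisfies $sD_s'\ge0\ge(1-s)D_s'$.

Under the Poisson law with intensity $\nu$, its log-likelihood ratios against $\nu_-$ and $\nu_+$ have means $D_s-sD_s'\le D$ and $D_s+(1-s)D_s'\le D$. Their variances are at most $U$. By Chebyshev's inequality, each is at most $D+2\sqrt U$ with probability at least $3/4$.

One of the two decisions has probability at least $1/2$ under $\nu$. By a change of measure, this decision has probability at least $\frac14e^{-D-2\sqrt U}$ under the hypothesis for which it is wrong. ∎
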